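\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title[Memory for the Bergsma-Dassios Sign Covariance]{The Memory Needed to Approximate the Bergsma-Dassios Sign Covariance of Untied Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known fast algorithms for $t^*$, the empirical version of the Bergsma-Dassios sign covariance $\tau^*$, store the whole sample. Fix $0<\eps\le1/2$. For an i.i.d.\ sample of known size $n$ with continuous margins, we give a one-pass algorithm that takes $O(n)$ time and stores $O(1)$ observations and counters. It returns an unbiased estimator of $\tau^*$ whose variance exceeds that of $t^*$ by at most $\eps(\tau^*/n+1/n^2)$, uniformly over all such distributions. For untied data with $O(\log n)$-bit coordinates that arrive in arbitrary order, we show that approximating $t^*$ to within $\eps(|t^*|+1/n)$ takes, up to logarithmic factors, $n^{1/2}$ bits of memory in one pass and $n^{1/4}$ bits in any larger fixed number of passes.
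\end{abstract}

\maketitle

\section{Introduction}

The sign covariance $\tau^*$ of \citet{bergsma2014} is a rank-based measure of dependence that vanishes exactly under independence \citep[for arbitrary distributions, see][]{grunewald2026,bergsma2026}. Its empirical version $t^*$ was at first too expensive for all but small samples. \citet{weihs2016} brought the time for a sample of size $n$ down to $O(n^2\log n)$, \citet{heller2016} to $O(n^2)$, and, for untied data, \citet{evenzohar2021} to $O(n\log n)$. All of these algorithms keep the sample in memory, whereas Pearson's correlation needs only a few running sums. For very large samples, \citet{weihs2016} consider averaging $t^*$ over small subsets, and they judge the result by its variance relative to that of $t^*$. If the subsets are consecutive blocks of size $m$, so that one pass suffices, then this ratio is of order $n/m$ under independence \citep[see also][]{janson1984}. Binning the data also saves memory, but it loses all dependence within the bins.

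In this paper we show that, for i.i.d.\ data with continuous margins, almost nothing need be lost. One pass, linear time and constant memory suffice for an unbiased estimator whose relative variance under independence is arbitrarily close to one, and whose distance from $t^*$ is controlled uniformly over all alternatives. The algorithm relies on the random order of the data. For untied data in arbitrary order we prove that polynomial memory is necessary, and we find the exact exponent for every fixed number of passes.

Earlier work on dependence in data streams includes the sketches of \citet{indyk2008} for the $\ell_2$ distance between a categorical joint distribution and the product of its margins, and the summaries of \citet{gregory2019} for empirical copulas. Our way of spreading effort over magnitudes follows Levin's work investment strategy \citep[see][]{goldreich2014} and multilevel nested simulation \citep{giles2019}. Used on its own, that idea costs logarithmic factors. We remove them by comparing the dependence at a point with the dependence at a random nearby point.

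\subsection{Background and Setup}

Let $Z_i=(X_i,Y_i)$ be independent draws from a distribution $P$ on $\R^2$, and put
\[
a(z_1,z_2,z_3,z_4):=\sign(|z_1-z_2|+|z_3-z_4|-|z_1-z_3|-|z_2-z_4|).
\]
Then $\tau^*:=E\,a(X_1,\dots,X_4)\,a(Y_1,\dots,Y_4)$, and $t^*$ is the corresponding U-statistic of $Z_1,\dots,Z_n$. A \emph{word} of memory holds one observation or one integer of $O(\log n)$ bits. Comparisons, arithmetic on words and draws of random integers have unit cost. We write $C$ for absolute constants, which may change from line to line. Our first result is proved in Sections \ref{sec:scale} and \ref{sec:general}.

\begin{thm}\label{thm:iid}
There is a randomized algorithm which, given $n\ge4$ and $0<\eps\le1/2$, reads $n$ i.i.d.\ observations once, accesses them only through comparisons, and uses $\eps^{-C}$ words and $\eps^{-C}n$ operations. For every $P$ with continuous margins, its output $\hat t$ satisfies $E\hat t=\tau^*$ and
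\begin{equation}\label{eq:main}
E(\hat t-t^*)^2=\Var\hat t-\Var t^*\le\eps\Big(\frac{\tau^*}{n}+\frac1{n^2}\Big).
\end{equation}
\end{thm}

The Bergsma-Dassios test compares $nt^*$ with a constant. For a fixed data set it is thus natural to ask for $nt^*$ up to a small absolute or relative error, that is, for
\begin{equation}\label{eq:task}
|\hat t-t^*|\le\eps\,(|t^*|+1/n).
\end{equation}
Our second result is proved in Section \ref{sec:order}.

\begin{thm}\label{thm:order}
Fix $0<\eps\le1/2$ and an integer $b\ge4$. Consider randomized algorithms that know $n$ and achieve \eqref{eq:task} with probability at least $2/3$ on every sequence of $n$ untied points in $\{1,\dots,n^b\}^2$.
\begin{enumerate}[(i)]
\item In one pass, $\Omega(n^{1/2})$ bits of memory are necessary and $n^{1/2}(\log n)^{O(1)}$ bits are sufficient.
\item In $p$ passes, $\Omega(n^{1/4}/p)$ bits are necessary. In two passes, $n^{1/4}(\log n)^{O(1)}$ bits are sufficient.
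\end{enumerate}
\end{thm}

Until Section \ref{sec:order} we assume that $P$ has continuous margins. Since we only compare observations, we may take the margins to be uniform on $[0,1]$ in the analysis. For $w=(u,v)$ define
\[
\Delta(w):=P(X\le u,\,Y\le v)-uv,\qquad D:=\int\Delta^2\,dP,\qquad R:=\int\Delta^2\,d\Leb,
\]
where $\Leb$ is the uniform distribution on $[0,1]^2$. For continuous margins it is known that $\tau^*=12D+24R$; see \citet{yanagimoto1970}, \citet{drton2020} and \citet[Theorem 1]{bergsma2026}. Hence
\[
\theta:=\frac{\tau^*}{36}=\int\Delta^2\,d\nu,\qquad\text{where }\nu:=\tfrac13P+\tfrac23\Leb.
\]
We write $T_m$ for the statistic $t^*/36$ computed from $m$ observations.

A draw from $\nu$ will be called a \emph{pivot}. To obtain one, we read two observations and return $(X_1,Y_1)$ with probability $1/3$ and $(X_1,Y_2)$ otherwise. Next, the function
\[
f_w(z,z'):=\one\{x\le u<x'\}\big(\one\{y\le v<y'\}-\one\{y'\le v<y\}\big)
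\]
satisfies $Ef_w(Z_1,Z_2)=\Delta(w)$. Let $Q_m(w)$ be the U-statistic of $m\ge4$ observations with kernel $f_w(z_1,z_2)f_w(z_3,z_4)$. If cutting at $w$ sorts these observations into the $2\times2$ table $(n_{ij})$, then
\begin{equation}\label{eq:Q}
Q_m(w)=\frac{(n_{11})_2(n_{22})_2-2n_{11}n_{12}n_{21}n_{22}+(n_{12})_2(n_{21})_2}{(m)_4},
\end{equation}
where $(m)_k$ is the falling factorial. Four counters therefore suffice to compute $Q_m(w)$.

\subsection{A Preliminary Lemma}

We will use Hoeffding's variance formula \citep[Section 1.6]{lee1990}. If $U_m$ is a U-statistic of $m$ observations whose kernel has order four and is bounded by one, then
\begin{equation}\label{eq:hoeffding}
\Var U_m=\sum_{c=1}^4\zeta_c\binom mc^{-1},
\end{equation}
with numbers $0\le\zeta_c\le C$ that do not depend on $m$. Here $\zeta_1$ is 16 times the variance of the conditional mean of the symmetrized kernel given one argument.

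\begin{lem}\label{lem:prelim}
The following hold for every $P$ with continuous margins.
\begin{enumerate}[(i)]
\item $\sup_w\Delta(w)^2\le8\sqrt R\le C\sqrt\theta$.
\item $EQ_m(w)=\Delta(w)^2$ and $\Var Q_m(w)\le C(\Delta(w)^2/m+m^{-2})$. In particular, $EQ_m(w)^2\le C(\Delta(w)^4+m^{-2})$.
\item Suppose a bounded function of the ranks of $m\ge4$ observations and of independent coin flips is unbiased for $\theta$ whenever the margins are continuous. Then its average over the coin flips and over all orderings of any untied sample equals $T_m$.
\item If $m\ge8$, then
\[
E\Big(T_m-\int Q_m\,d\nu\Big)^2\le C\Big(\frac{\theta^{3/2}}m+\frac1{m^3}\Big),\qquad
\Var T_m\le C\Big(\frac\theta m+\frac1{m^2}\Big).
\]
\end{enumerate}
\end{lem}

The proof is given in Appendix \ref{sec:proofs}.

\section{The Algorithm for a Given Scale}\label{sec:scale}

In this section we are given $N\ge8$ observations and a number $s\in[1/N,1]$, which should be thought of as an upper bound on $\theta$. To allow for a wrong bound, put $\kappa:=\max(1,\theta/s)$, and write $A\lesssim B$ for $A\le C\kappa^CB$. The accuracy is set by an integer $J\ge J_0$, where $J_0$ is a large absolute constant, and we let $\eta:=2^{-J/3}$.

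\begin{prop}\label{prop:scale}
Given $N$, $s$ and $J$, one can compute by comparisons, in one pass, with $2^{CJ}$ words and $2^{CJ}N$ operations, an estimator $\hat\theta$ such that for every $P$ with continuous margins
\[
E\hat\theta=\theta,\qquad\Var\hat\theta\le\Var T_N+C\kappa^\gamma\,\frac{\eta s}N .
\]
Here $\gamma\ge1$ is an absolute constant.
\end{prop}

If $s>2^{-16J}$, then averaging over subsets is enough. Let $m=2^{17J}$. If $N<m$, compute $T_N$. Otherwise, split the data into consecutive blocks with sizes in $[m,2m)$, and average $t^*/36$ over the blocks with weights proportional to their sizes. By \eqref{eq:hoeffding} the variance is at most $\zeta_1/N+C/(mN)\le\Var T_N+C\eta s/N$. For the rest of the section we assume that $s\le2^{-16J}$.

We would like to average $Q_m(W)$ over pivots $W$. The difficulty is that much of $\theta$ may come from rare pivots at which $|\Delta|$ is far larger than $\sqrt s$. To estimate the contribution of the pivots with $|\Delta|\approx\lambda$ with variance $s/N$, we need about $N\lambda^2$ draws. To recognize such a pivot from its $2\times2$ table, we need about $\lambda^{-2}$ observations. Each magnitude $\lambda$ would then use up the whole sample. However, since $\int\Delta^2\,d\Leb$ is small, a large value of $\Delta$ must be a narrow peak. Its height can be measured against a nearby point, and such a difference is much less noisy.

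\subsection{Sorting Pivots into Classes}

Call an integer $j$ a \emph{level} if $j\ge J$ and $s\le2^{-16j}$, and put
\[
\lambda_j:=16^j\sqrt s,\qquad\text{so that }\lambda_j^2=2^{8j}s\le2^{-8j}.
\]
A \emph{trial} at level $j$ for a point $w=(u,v)$ proceeds as follows.
\begin{enumerate}[(i)]
\item Read $4^j$ observations. Let $u'$ be the largest of their $x$-values below $u$, or their smallest $x$-value if none is below $u$.
\item Read $4^j$ further observations and choose $v'$ in the same way from their $y$-values. Put $w'=(u',v')$.
\item Read $m_j:=\lceil2^{-j}\lambda_j^{-2}\rceil$ pairs of observations, and return the average of $f_w-f_{w'}$ over these pairs.
\end{enumerate}
\emph{Test $j$} performs 15 trials. It \emph{fires} if at least 8 of the returned values exceed $\lambda_j$ in absolute value. Every trial uses new observations. The \emph{class} of $w$ is the largest level whose test fires, and it is $0$ if no test fires. Let $\pi_j(w)$ be the probability that $w$ is given class $j$. Then
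\begin{equation}\label{eq:split}
\theta=\theta_0+\sum_{\text{levels }j}\theta_j,\qquad\text{where }\theta_j:=\int\pi_j\Delta^2\,d\nu .
\end{equation}

A trial needs $O(1)$ words. It reads at most $C2^{-j}\lambda_j^{-2}$ observations, because $\lambda_j^{-2}\ge2^{8j}$. To decide whether a pivot has class $j$ we need only the tests $i\ge j$, whose costs decrease geometrically. Drawing a pivot and making this decision therefore takes at most $C2^{-j}\lambda_j^{-2}$ observations. For class $0$ the corresponding bound is $C2^{-J}\lambda_J^{-2}$.

\begin{lem}\label{lem:classes}
For every level $j$,
\[
\alpha_j:=\int\pi_j\,d\nu\lesssim2^{-8j},\qquad
\int\pi_j\Delta^4\,d\nu\lesssim2^{8j}s^2,\qquad
\int\pi_0\Delta^4\,d\nu\lesssim2^{8J}s^2 .
\]
\end{lem}

\begin{proof}
Fix $w$ and consider one trial at level $j$. The coordinates $u'$ and $v'$ are independent. Each is one of $4^j$ uniform variables, so each has density at most $4^j$. By Markov's inequality,
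\[
\Pr\big(|\Delta(w')|>\lambda_j/4\big)\le16^j\cdot16R/\lambda_j^2\lesssim2^{-4j}.
\]
We have $E|u-u'|\le2\cdot4^{-j}$. Indeed, $\Pr(u-u'>t)\le(1-t)^{4^j}$, and if $u'>u$ then $u'-u$ is at most the minimum of the $4^j$ values. The same holds for $v'$. Since $E(f_w-f_{w'})^2\le C\|w-w'\|_1$ for fixed $w'$, the returned value differs from $\Delta(w)-\Delta(w')$ by an error whose second moment is at most $C4^{-j}/m_j\le C2^{-j}\lambda_j^2$. Hence the trial misses $\Delta(w)$ by more than $\lambda_j/2$ with probability $\lesssim2^{-j}$. Eight of the 15 trials do so with probability $\lesssim2^{-8j}$, and therefore
\begin{equation}\label{eq:test}
\begin{aligned}
\Pr(\text{test $j$ fires})&\lesssim2^{-8j}&&\text{if }|\Delta(w)|\le\lambda_j/2,\\
\Pr(\text{test $j$ does not fire})&\lesssim2^{-8j}&&\text{if }|\Delta(w)|\ge2\lambda_j.
\end{aligned}
\end{equation}
As $\nu(|\Delta|>\lambda_j/2)\le4\theta/\lambda_j^2\lesssim2^{-8j}$, the first claim follows.

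For the other two claims it suffices to show that $\pi_j(w)\Delta(w)^2\lesssim\lambda_j^2$ for every class $j$, where $\lambda_0:=\lambda_J$. This is clear if $|\Delta(w)|<2\lambda_J$. Otherwise let $i$ be the largest level with $|\Delta(w)|\ge2\lambda_i$. We claim that $\Delta(w)^2\lesssim\lambda_i^2$. If $i+1$ is a level, this follows from the choice of $i$. If not, then $\sqrt s\le2^8\lambda_i^2$, and it follows from Lemma \ref{lem:prelim}(i). This settles the case $i\le j$. If $i>j$, then class $j$ requires test $i$ not to fire, and \eqref{eq:test} gives $\pi_j(w)\Delta(w)^2\lesssim2^{-8i}\lambda_i^2=s$.
\end{proof}

\subsection{The Estimator}

Algorithm \ref{alg:scale} estimates the terms of \eqref{eq:split} one after another, always from new observations. Its parameters are
\[
G_j:=\lceil2^{15j/2}Ns\rceil,\qquad G:=\lceil\eta Ns\rceil,\qquad M:=\lceil2^{8J}\eta^{-2}\rceil,
\]
and $\ell$, the largest integer for which the algorithm reads at most $N$ observations.

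\begin{algorithm}[t]
\caption{Estimating $\theta$ when $s\le2^{-16J}$.}\label{alg:scale}
\begin{algorithmic}[1]
\Procedure{GivenScale}{$N,s,J$}
\State $total\gets0$
\For{each level $j$}
  \For{$round=1,\dots,G_j$}
    \State Draw $2^j$ pivots in turn, deciding for each whether it has class $j$
    \State $B\gets$ number of pivots with class $j$;\quad $W\gets$ the first of these
    \State Read $m=\lceil\lambda_j^{-2}\rceil$ observations, tabulating them at $W$ if $B>0$
    \If{$B>0$}
      \State $total\gets total+2^{-j}B\,Q_m(W)/G_j$
    \EndIf
  \EndFor
\EndFor
\For{$round=1,\dots,G$}
  \State Draw $M$ pivots in turn and store those that have class $0$
  \State Read $\ell$ observations, tabulating them at every stored pivot
  \State $total\gets total+\sum_{W\text{ stored}}Q_\ell(W)/(MG)$
\EndFor
\State \Return $total$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition \ref{prop:scale}]
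The algorithm needs $O(M)$ words and $O(M)$ operations per observation. We first count the observations. A round at level $j$ reads at most $C\lambda_j^{-2}$ of them, so the level reads at most $C2^{-j/2}N$, and all levels together read at most $C\eta N$. Since $G\le2Ns$, drawing and classifying the pivots in the last loop takes at most
\[
GM\cdot C2^{-J}\lambda_J^{-2}\le C\eta^{-2}2^{-J}N=C\eta N
\]
observations. Fewer than $G\le2\eta N$ observations are left unread. For $J_0$ large we conclude that
\begin{equation}\label{eq:length}
G\ell\ge(1-C\eta)N\ge N/2,\qquad 1/\ell\le4s.
\end{equation}

Consider a round at level $j$. The count $B$ is binomial with parameters $2^j$ and $\alpha_j$. Given any positive value of $B$, the pivot $W$ has law $\pi_j\,d\nu/\alpha_j$. Hence $2^{-j}BQ_m(W)$, taken to be zero if $B=0$, has mean $\theta_j$. By Lemmas \ref{lem:prelim}(ii) and \ref{lem:classes}, its second moment is at most
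\[
(2^{-j}+\alpha_j)\int\pi_j\,EQ_m^2\,d\nu\lesssim2^{-j}\big(2^{8j}s^2+\alpha_j\lambda_j^4\big)\lesssim2^{7j}s^2 .
\]
The average over $G_j$ rounds has variance $\lesssim2^{-j/2}s/N$. The levels are independent, so together they contribute a variance $\lesssim\eta s/N$.

Now consider a round of the last loop. Given its $\ell$ tabulated observations, $M^{-1}\sum_WQ_\ell(W)$ is an average of $M$ independent terms with mean
\[
U_\ell:=\int\pi_0\,Q_\ell\,d\nu .
\]
This is a U-statistic of order four with mean $\theta_0$ and with a kernel bounded by one. In particular, $E\hat\theta=\theta$. The expected conditional variance is at most
\[
\frac1M\int\pi_0\,EQ_\ell^2\,d\nu\lesssim\frac{2^{8J}s^2+\ell^{-2}}M\lesssim\eta^2s^2 .
\]
Dividing by $G\ge\eta Ns$ and adding the contribution of the levels, we find that
\begin{equation}\label{eq:step1}
\Var\hat\theta-G^{-1}\Var U_\ell\lesssim\eta s/N.
\end{equation}

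Next we claim that
\begin{equation}\label{eq:step2}
G^{-1}\Var U_\ell\le(1+C\eta)\Var U_N+C\eta s/N .
\end{equation}
If $G=1$, this follows by comparing the terms of \eqref{eq:hoeffding} one by one, using \eqref{eq:length}. If $G\ge2$, the term with $c=1$ is compared in the same way. The other terms sum to at most $C/(G\ell^2)\le CG/N^2$, and $G\le2\eta Ns$ in this case.

It remains to compare $U_N$ with $T_N$. We have
\[
T_N-U_N=\Big(T_N-\int Q_N\,d\nu\Big)+\int(1-\pi_0)Q_N\,d\nu .
\]
By Lemma \ref{lem:prelim}(iv), the first term has variance $\lesssim s^{3/2}/N+N^{-3}\lesssim2^{-8J}s/N$. By the Cauchy-Schwarz inequality, the second has variance at most
\[
\Big(\sum_{\text{levels }j}\alpha_j\Big)\int\Var Q_N\,d\nu\lesssim2^{-8J}s/N .
\]
Since $\Var T_N\lesssim s/N$, it follows that $|\Var U_N-\Var T_N|\lesssim\eta s/N$. Together with \eqref{eq:step1} and \eqref{eq:step2}, this proves the proposition.
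\end{proof}

\section{The General Algorithm}\label{sec:general}

When no scale is given, we find one from an initial part of the data. Suppose that $\theta\le s$, and apply Proposition \ref{prop:scale} with $J=J_0$ and $N=\lceil C_1/s\rceil$. The variance is at most $Cs^2/C_1$. For a large constant $C_1$, the result is thus within $s/8$ of $\theta$ with probability at least $0.9$. We call it a \emph{rough estimate at scale $s$}.

Let $C_2$ be a large constant, and let $c>0$ be small in terms of $C_1$ and $C_2$. If $c\eps n<1$, we store the sample and compute $t^*$. Otherwise, let $L$ be the largest integer with $2^L\le c\eps n$, put $s_i:=2^{-i}$, and proceed as follows.
\begin{enumerate}[(i)]
\item For $i=0,\dots,L-1$ in turn, compute $C_2(L-i)$ rough estimates at scale $s_i$. As soon as more than half of them exceed $s_i/4$, stop and set $\hat s=s_i$. If this never happens, set $\hat s=s_L$.
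\item Apply Proposition \ref{prop:scale} to the last $N=n-\lfloor\eps n\rfloor$ observations, with $s=\hat s$ and the least $J\ge J_0$ for which $\eta\le\eps^2$. Return $\hat t=36\hat\theta$.
\end{enumerate}
Step (i) reads $O\big(\sum_i(L-i)2^i\big)=O(2^L)$ observations. This is at most $\eps n$ for small $c$, so the two steps use disjoint data. Also, $\hat s\ge s_L\ge1/N$, as the proposition requires.

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Step (i) needs $O(1)$ words, and $2^J\le\eps^{-C}$, which gives the bounds on memory and time. The output is unbiased conditionally on $\hat s$, whatever its value. By Lemma \ref{lem:prelim}(iii), its conditional mean given the unordered sample is $t^*$. This proves the equality in \eqref{eq:main}.

Let $\hat\kappa=\max(1,\theta/\hat s)$. We claim that
\begin{equation}\label{eq:pilot}
E[\hat s\,\hat\kappa^\gamma]\le9\theta+2s_L .
\end{equation}
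Suppose that $\theta\le s_i$. By Hoeffding's inequality and for $C_2$ large, more than half of the rough estimates at scale $s_i$ lie within $s_i/8$ of $\theta$, except with probability $2^{-(\gamma+2)(L-i)}$. Consequently $\Pr(\hat s=s_i)\le4^{-(L-i)}$ whenever $s_i\ge8\theta$, and
\[
E\hat s\le8\theta+\sum_{i\le L}s_i4^{-(L-i)}\le8\theta+2s_L .
\]
If $\hat s<\theta$, then step (i) failed to stop at the index $i<L$ with $s_i/2<\theta\le s_i$. This has probability at most $2^{-\gamma(L-i)}$, and on this event $\hat s\hat\kappa^\gamma\le\theta\,2^{\gamma(L-i)}$. This proves \eqref{eq:pilot}.

By \eqref{eq:hoeffding} we have $\Var T_N\le(1+C\eps)\Var T_n$. Moreover $s_L\le C/(\eps n)$. Proposition \ref{prop:scale}, \eqref{eq:pilot} and Lemma \ref{lem:prelim}(iv) now give
\[
\Var\hat\theta\le(1+C\eps)\Var T_n+\frac{C\eps^2}n\Big(\theta+\frac1{\eps n}\Big)\le\Var T_n+C\eps\Big(\frac\theta n+\frac1{n^2}\Big).
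\]
To keep each running total within $O(\log n)$ bits, we round its at most $n$ increments at random, without bias, to multiples of $n^{-3}$. This adds $O(n^{-5})$ to the variances and affects none of the bounds. Replacing $\eps$ by $\eps/C$ completes the proof.
\end{proof}

Under independence, $n^2\Var t^*$ has a positive limit and $nt^*$ converges in law \citep{nandy2016}. The relative variance of $\hat t$ is then $1+O(\eps)$. As $\hat t$ depends on the data only through ranks, its null distribution is the same for all continuous margins. If the memory may grow, however slowly, then inference based on $\hat t$ is asymptotically the same as inference based on $t^*$.

\begin{cor}
Let $\eps=\eps_n\to0$, and let $P$ range over the distributions with continuous margins.
\begin{enumerate}[(i)]
\item $\sqrt n(\hat t-t^*)\to0$ in $L^2$, uniformly in $P$. For each $K$, $n(\hat t-t^*)\to0$ in $L^2$, uniformly over those $P$ with $n\tau^*\le K$.
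\item For each critical value $z$ and each $\delta>0$, the probability that one of $n\hat t$ and $nt^*$ is at most $z$ while the other exceeds $z+\delta$ tends to zero, uniformly in $P$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) is immediate from \eqref{eq:main}. For (ii), take $K\ge\max(1,2z)$. If $n\tau^*\le K$, use (i). If $n\tau^*>K$, then by Chebyshev's inequality, Lemma \ref{lem:prelim}(iv) and \eqref{eq:main}, each statistic is at most $z$ with probability at most $C/K$. Now let $K\to\infty$.
\end{proof}

\section{Data in Arbitrary Order}\label{sec:order}

We now prove Theorem \ref{thm:order}. We may assume that $n$ is large in terms of $\eps$.

\subsection{The Algorithms}

Fix untied points $(x_i,y_i)$, with empirical distribution $P_n$ and margins $F_n$ and $G_n$. Let $\mu_n:=P_n-F_n\otimes G_n$, let $\Delta_n$ be the distribution function of this signed measure, and put
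\[
\nu_n:=\tfrac13P_n+\tfrac23F_n\otimes G_n,\qquad\theta_n:=\int\Delta_n^2\,d\nu_n,\qquad s_*:=\max(\theta_n,1/n).
\]

\begin{lem}\label{lem:data}
Every untied data set of size $n\ge8$ has the following properties.
\begin{enumerate}[(i)]
\item $|t^*-36\theta_n+1/n|\le Cs_*/\sqrt n$.
\item $\sup_w\Delta_n(w)^2\le C\sqrt{s_*}$.
\item For any two finite partitions $\mathcal A$ and $\mathcal B$ of $\R$ into intervals,
\[
\sum_{A\in\mathcal A,\,B\in\mathcal B}\mu_n(A\times B)^2\le C\sqrt{s_*}\,\log^2n .
\]
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{sec:proofs}. By (i) we have $s_*\le C(|t^*|+1/n)$. It is therefore enough to estimate $\theta_n$ to within $C\eps s_*$, for every fixed $\eps\le1/8$. Part (iii) holds for all partitions, so it applies to partitions that are chosen before any ranks are known. This is what allows us to sketch $\Delta_n$.

\begin{lem}\label{lem:sketch}
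For $1\le k\le n$, one pass and $k(\log n)^{O(1)}$ bits suffice to build a function $\tilde\Delta$ such that $\sup_w(\tilde\Delta(w)-\Delta_n(w))^2\le\sqrt{s_*}/k$ with probability at least $1-1/n$.
\end{lem}

\begin{proof}
We use the sketch of \citet{charikar2004} with the product hashing of \citet{pagh2013}. Fix a dyadic partition of each axis; there are $O(\log^2n)$ choices. Let $h,h'$ map intervals to $\mathbb Z/K\mathbb Z$, and let $\sigma,\sigma'$ map intervals to $\{-1,1\}$. These four maps are drawn independently from pairwise independent uniform families. For each residue $r$ we maintain
\begin{gather*}
V_r=\sum_{h(A)+h'(B)=r}\sigma(A)\sigma'(B)P_n(A\times B),\\
V'_r=\sum_{h(A)=r}\sigma(A)F_n(A),\qquad V''_r=\sum_{h'(B)=r}\sigma'(B)G_n(B).
\end{gather*}
With $*$ denoting cyclic convolution, we estimate $\mu_n(A\times B)$ by
\[
\sigma(A)\sigma'(B)\,(V-V'*V'')_{h(A)+h'(B)} .
\]
Distinct cells have uncorrelated signs and share a residue with probability $1/K$. By Lemma \ref{lem:data}(iii), the mean squared error is at most $C\sqrt{s_*}\log^2n/K$. Take medians of $O(\log n)$ independent copies. With probability at least $1-1/n$, the squared error is then of this order for all of the polynomially many dyadic rectangles at once. Every quadrant is a disjoint union of $O(\log^2n)$ dyadic rectangles, so a power of two $K=O(k\log^6n)$ suffices.
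\end{proof}

\emph{One pass.} Take $k=\lceil\sqrt n/\eps^2\rceil$. Along with the sketch, store $k$ independent pivots $W_1,\dots,W_k$ from $\nu_n$, by choosing their positions in the sequence in advance. The average of $\Delta_n(W_l)^2$ has mean $\theta_n$. By Lemma \ref{lem:data}(ii), its variance is at most $Cs_*^{3/2}/k\le C\eps^2s_*^2$. The sketch has error at most $\eps\sqrt{s_*}$. Hence the average of $\tilde\Delta(W_l)^2$ is within $C\eps s_*$ of $\theta_n$ with probability at least $2/3$.

\emph{Two passes.} Take $k=\lceil\eps^{-1}n^{1/4}\log n\rceil$. In the first pass, build the sketch and store $k$ pivots as before. Also store $k$ independent draws from each of $F_n$ and $G_n$, and call their empirical distributions $\hat F$ and $\hat G$. For each power of two $s\in[1/n,1]$, put
\[
e_s:=(\sqrt s/k)^{1/2},\qquad\psi_s:=\big(|\tilde\Delta|-e_s\big)_+^2 .
\]
In the second pass we find the values $\Delta_n(W_l)$ exactly and compute, for all $s$ at once,
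\begin{align*}
\hat\theta_s:={}&\frac13\int\psi_s\,dP_n+\frac23\int\psi_s\,d\big(F_n\otimes\hat G+\hat F\otimes G_n-\hat F\otimes\hat G\big)\\
&+\frac1k\sum_{l=1}^k\big(\Delta_n^2-\psi_s\big)(W_l).
\end{align*}
Each term involves the full data through at most one sum, so only running totals are needed. Rounding these to $O(\log n)$ bits is harmless.

Condition on an accurate sketch, and call $s$ \emph{valid} if $s\ge\theta_n$. For valid $s$ we have $0\le\psi_s\le\Delta_n^2$ and $\Delta_n^2-\psi_s\le4e_s|\Delta_n|$. The average over pivots thus has variance at most $16e_s^2\theta_n/k\le16s^{3/2}/k^2$. The second integral differs from $\int\psi_s\,d(F_n\otimes G_n)$ by $\int\psi_s\,d\big((\hat F-F_n)\otimes(\hat G-G_n)\big)$, which is an average of $k^2$ uncorrelated centered terms. Its second moment is at most
\[
k^{-2}\int\psi_s^2\,d(F_n\otimes G_n)\le Cs^{3/2}/k^2 .
\]
Altogether, $E(\hat\theta_s-\theta_n)^2\le C\eps^2s^2/\log^2n$. With probability $1-o(1)$, then, $|\hat\theta_s-\theta_n|\le\eps s$ for all valid $s$.

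We return $\hat\theta_s$ for the largest $s$ with $\hat\theta_s>s/4$, or for the smallest $s$ if there is none. The value $s=1$ is valid, and if $s$ is valid and $\hat\theta_s\le s/4$, then $\theta_n\le s/2$. So the selected $s$ is valid. It also satisfies $s\le8\theta_n$ or $s\le2/n$. The error is therefore at most $8\eps s_*$.

\subsection{The Lower Bounds}

Divide $[0,m+1]$ into slots $[r,r+1]$, $r=0,\dots,m$, and divide each slot into thirds. The \emph{dipole} in a slot puts half of its mass uniformly on $(\text{left third})\times[0,1]$ and half uniformly on $(\text{right third})\times[1,2]$. The \emph{weight} in a slot is uniform on $(\text{middle third})\times[0,2]$. Let $P$ be the mixture that gives mass $b_r$ to the dipole and $c_r$ to the weight in slot $r$, with $b_0=0$.

The joint distribution function of $P$ minus the product of its margins equals $\frac12g(x)\min(y,2-y)$. On slot $r$, the function $g$ rises linearly from $0$ to $b_r/2$, is constant on the middle third, and falls linearly back to $0$. The variable $\min(Y,2-Y)$ is uniform on $[0,1]$ and independent of $X$. Hence $D=R=Eg(X)^2/12$, and
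\begin{equation}\label{eq:cubic}
\tau^*=\frac14\sum_{r=1}^m\big(b_r^3+3b_r^2c_r\big).
\end{equation}

An algorithm with $S$ bits and $p$ passes yields a communication protocol as follows. Each player controls a fixed share of the mass of $P$ and puts any unused part of it on the weight in slot $0$. Public coins draw multinomial sample sizes for the players, and each player samples that many points privately. The concatenated points are a rearranged i.i.d.\ sample from $P$. We multiply the coordinates by $n^3$ and round up. For $m\le\sqrt n$ the results lie in $\{1,\dots,n^4\}$, and ties occur with probability $O(1/n)$ because the marginal densities are bounded. The players run the algorithm by posting its memory on a blackboard, so that each writes $pS$ bits.

By Lemma \ref{lem:prelim}(iv), Chebyshev's inequality and \eqref{eq:task}, there is an absolute constant $K\ge2$ such that comparing $n\hat t$ with a suitable constant distinguishes
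\begin{equation}\label{eq:gap}
\tau^*\le100/n\qquad\text{from}\qquad\tau^*\ge K/(2n),
\end{equation}
with error probability at most $0.35$ in either case.

\emph{One pass.} Let $m=\lfloor\sqrt n/K^3\rfloor$, and take two players with shares $1/2$. The first holds $\xi\in\{0,1\}^m$ and sets $b_r=K\xi_r/\sqrt n$. The second holds an index $r$ and sets $c_r=1/2$. By \eqref{eq:cubic}, $\tau^*\le1/(4n)$ if $\xi_r=0$, and $\tau^*\ge3K^2/(8n)$ if $\xi_r=1$. One message of $S$ bits thus lets the second player recover any chosen bit of $\xi$ with error probability at most $0.35$. This requires $S=\Omega(m)$, even with public coins \citep{kremer1999}.

\emph{Several passes.} We adapt the information-theoretic argument of \citet{baryossef2004} for multiparty disjointness, adding one player with a sparser input. Let $m=\lfloor\sqrt n/4\rfloor$ and $k=\lceil n^{1/8}\rceil$. Player $i\in\{0,\dots,k\}$ holds bits $\xi_{i1},\dots,\xi_{im}$, and we set
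\[
b_r=\frac1{\sqrt n}\sum_{i=1}^k\xi_{ir},\qquad c_r=\frac K{k^2}\,\xi_{0r}.
\]
In the \emph{plain} case all bits are independent with $\Pr(\xi_{ir}=1)=q_i$, where $q_0=k^2/(4Km)$ and $q_i=1/k$ for $i\ge1$. In the \emph{planted} case we then choose a column $r$ uniformly and set all of its bits to one.

Player $0$ has share $1/2$, and the others have shares $1/(2k)$. In the plain case each player needs at most half of this share on average. By Chernoff's bound, in both cases all players stay within their shares with probability $1-o(1)$. A player who does not uses slot $0$ only. A binomial variable with mean one has second and third moments at most $2$ and $5$, so the sum in \eqref{eq:cubic}, with its factor $1/4$, has mean at most $1/n$ in the plain case. In the planted case it is at least $3K/(4n)$. By \eqref{eq:gap}, the two laws of the transcript $\Pi$, in which we include the public coins, are at total variation distance at least $1/4$.

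Let $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. For $\omega\in\{0,1\}^{k+1}$, let $\Pi_{r,\omega}$ be the law of $\Pi$ in the plain case, given that column $r$ equals $\omega$. The other columns may be regarded as private coins, and then each player has a single input bit. For such protocols \citet{jayram2009} proved that, for every $\omega$,
\begin{equation}\label{eq:jayram}
H^2(\Pi_{r,0},\Pi_{r,\omega})\le C\sum_{i=0}^kH^2(\Pi_{r,0},\Pi_{r,e_i}),
\end{equation}
where the $e_i$ are the unit vectors. Public coins are covered by averaging both sides.

Write $I$ for mutual information, and let the subscript $-i$ refer to the players other than $i$. Given the inputs and coins of those players and the public coins, $\Pi$ is determined by the $pS$ bits that player $i$ writes. As all inputs are independent in the plain case,
\[
pS\ge I(\xi_i;\Pi\mid\xi_{-i})\ge\sum_rI(\xi_{ir};\Pi\mid\xi_{-i,r})\ge\frac{q_i}{16}\sum_rH^2(\Pi_{r,0},\Pi_{r,e_i}).
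\]
The last step uses two facts. First, $\Pr(\xi_{-i,r}=0)\ge1/8$. Second, if a bit with mean $q\le1/2$ selects one of two laws, then its mutual information with a draw from that law is at least $qH^2/2$. This follows from the triangle inequality for $H$ and the fact that Kullback-Leibler divergence dominates $H^2$.

For each $r$, the plain law of $\Pi$ and the law with column $r$ planted are both mixtures of the $\Pi_{r,\omega}$. Total variation distance is at most $H$. By convexity of $H^2$, the triangle inequality and \eqref{eq:jayram},
\[
\frac1{16}\le\frac Cm\sum_{r,i}H^2(\Pi_{r,0},\Pi_{r,e_i})\le\frac{CpS}m\sum_{i=0}^k\frac1{q_i}=CpS\Big(\frac{k^2}m+\frac{4K}{k^2}\Big)\le\frac{CpS}{n^{1/4}} .
\]
This completes the proof of Theorem \ref{thm:order}. \qed

\section{Conclusion}

For an i.i.d.\ sample of known size with continuous margins, the Bergsma-Dassios test can be carried out to any fixed accuracy with the same order of time and memory as Pearson's correlation. The hard inputs of Section \ref{sec:order} are rearranged i.i.d.\ samples, so it is the order of the data alone that raises the memory to $n^{1/2}$ or $n^{1/4}$.

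We have not optimized the power of $1/\eps$ in Theorem \ref{thm:iid}, which is large, and we make no claim about performance at practical sample sizes. Ties may be broken by independent random labels. Theorem \ref{thm:iid} then applies to the sign covariance of the tie-broken variables. That coefficient also vanishes exactly under independence, but in general it differs from $\tau^*$.

\appendix

\section{Modifications for Random Vectors}

Let $X$ and $Y$ be random vectors of fixed total dimension $d$, all of whose coordinates have continuous distributions. We may again take these to be uniform. With inequalities read coordinatewise, put
\[
\Delta(u,v):=P(X\le u,Y\le v)-P(X\le u)P(Y\le v),\qquad R:=\int_{[0,1]^d}\Delta(w)^2\,dw .
\]
\citet{weihs2018} show that $R=0$ exactly when $X$ and $Y$ are independent, and they compute the corresponding U-statistic $U_R$, of order $d+4$, in time $O(n^d)$. For $n\ge d+4$, Theorem \ref{thm:iid} holds with $R$ and $U_R$ in place of $\tau^*$ and $t^*$, and with constants that depend on $d$. The following changes are needed.
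\begin{enumerate}[(i)]
\item Let $\theta=R$, let $T_m$ be $U_R$ for $m$ observations, and let $\nu$ be uniform on $[0,1]^d$. A pivot takes its coordinates from $d$ different observations. In $f_w$, read $u<x$ as the negation of $x\le u$, and likewise for $y$. For $T_m$, formula \eqref{eq:hoeffding} has $d+4$ terms.
\item The proof of Lemma \ref{lem:prelim} gives $\sup\Delta^2\le C\theta^{2/(d+2)}$. Part (iv) holds for $m\ge4d$, with $\theta^{1+2/(d+2)}$ in place of $\theta^{3/2}$. Accordingly we require $N\ge4d$ in Section \ref{sec:scale}.
\item The levels are the integers $j\ge J$ with $s\le2^{-4(d+2)j}$, and $\lambda_j^2=2^{4dj}s$. Every level then has $\lambda_j^2\le s^{2/(d+2)}\le2^{-8j}$, and the top level has $s^{2/(d+2)}\le2^{4d}\lambda_j^2$. If there is no level, average over blocks with $m=2^{(4d+9)J}$.
\item A trial chooses each coordinate of $w'$ from its own $4^j$ observations. The density of $w'$ is at most $4^{dj}$, so a trial still errs with probability $\lesssim2^{-j}$. A test takes the majority of $8d-1$ trials. Lemma \ref{lem:classes} then holds with $4d$ in place of $8$.
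\item Take $G_j=\lceil2^{(4d-1/2)j}Ns\rceil$ and $M=\lceil2^{4dJ}\eta^{-2}\rceil$.
\end{enumerate}
Level $j$ again reads at most $C2^{-j/2}N$ observations and contributes a variance $\lesssim2^{-j/2}s/N$. The rest of Sections \ref{sec:scale} and \ref{sec:general} is unchanged, except that the output is $\hat\theta$ itself.

\section{Proofs of Lemmas \ref{lem:prelim} and \ref{lem:data}}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:prelim}]
(i) The function $\Delta$ is 1-Lipschitz in each coordinate. If $|\Delta(w)|=h$, then $|\Delta|\ge h/2$ on a square of side $h/4$ in $[0,1]^2$ with a corner at $w$. Hence $h^4/64\le R\le3\theta/2$.

(ii) Given one argument, the conditional mean of the kernel of $Q_m(w)$ is at most $|\Delta(w)|$ in absolute value. Now apply \eqref{eq:hoeffding}.

(iii) We use the argument of \citet{halmos1946}. The averaged estimator minus $T_m$ is a symmetric rank statistic $g$ that has mean zero whenever the margins are continuous. Given untied points $z_1,\dots,z_m$, let $P_i$ be uniform on a square around $z_i$, with squares so small that their projections are disjoint. The mean of $g$ under $\sum_ip_iP_i$ is a homogeneous polynomial in the $p_i$. It vanishes on the simplex and is therefore zero. Its coefficient of $p_1\cdots p_m$ is $m!\,g(z_1,\dots,z_m)$.

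(iv) Compute $Q=Q_{\lceil m/2\rceil}$ from the first half of the sample, and draw $k=\lfloor m/4\rfloor$ pivots $W_l$ from the rest. Conditioning on the first half and using (i) and (ii), we get
\[
E\Big(\frac1k\sum_lQ(W_l)-\int Q\,d\nu\Big)^2\le\frac1k\int EQ^2\,d\nu\le\frac Cm\big(\theta^{3/2}+m^{-2}\big).
\]
By (iii), the conditional mean of the difference on the left, given the unordered sample, is $T_m-\int Q_m\,d\nu$. Jensen's inequality gives the first claim. The second follows because $\Var\int Q_m\,d\nu\le\int\Var Q_m\,d\nu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:data}]
Replace a point with ranks $(i,j)$ by mass $1/n$ spread uniformly over $(\frac{i-1}n,\frac in]\times(\frac{j-1}n,\frac jn]$. This gives a distribution $P$ with uniform margins. Let $\Delta$ and $R$ refer to $P$, and put $\mu=P-\Leb$. The values of $\Delta_n$ are the values of $\Delta$ at the points $(i/n,j/n)$. Since $\Delta$ is Lipschitz, $R\le C(\theta_n+n^{-2})\le Cs_*$. Part (ii) now follows from Lemma \ref{lem:prelim}(i). For the other parts we use that, for Lipschitz $f$ and $g$, integration by parts gives
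\begin{equation}\label{eq:parts}
\int f\otimes g\,d\mu=\iint f'(u)g'(v)\Delta(u,v)\,du\,dv .
\end{equation}

(i) Consider a $2\times2$ table with total $m$ and marginal proportions $u$ and $v$. Put $\delta=(n_{11}n_{22}-n_{12}n_{21})/m^2$. The numerator in \eqref{eq:Q} equals
\[
m^4\delta^2-n_{11}n_{22}(n_{11}+n_{22}-1)-n_{12}n_{21}(n_{12}+n_{21}-1).
\]
Both $n_{11}n_{22}/m^2$ and $n_{12}n_{21}/m^2$ equal $u(1-u)v(1-v)+O(|\delta|)$. Therefore
\begin{equation}\label{eq:expand}
Q_m=\delta^2-\frac{u(1-u)v(1-v)}m+O\Big(\frac{|\delta|}m+\frac1{m^2}\Big).
\end{equation}
Put the data in random order, draw a pivot $W$ from the first two points, and compute $Q_{n-2}(W)$ from the rest. By Lemma \ref{lem:prelim}(iii), its mean is $t^*/36$. Restoring the two points changes $u$, $v$ and $\delta$ by $O(1/n)$. So $Q_{n-2}(W)$ is given by the right side of \eqref{eq:expand} with $m=n$, $\delta=\Delta_n(W)$, and $u,v$ the normalized ranks of $W$. The law of $W$ is
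\[
\nu_n+\frac{2}{3(n-1)}\,(F_n\otimes G_n-P_n),
\]
so $E\Delta_n(W)^2=\theta_n+O(\theta_n/n)$. By \eqref{eq:parts}, the mean of $u(1-u)v(1-v)$ is $1/36+O(\sqrt R+1/n)$. Hence $t^*=36\theta_n-1/n+O(\sqrt{s_*}/n)$, and $\sqrt{s_*}/n\le s_*/\sqrt n$.

(iii) Partitions of $\R$ into intervals induce partitions of $[0,1]$ into intervals of ranks, and $\mu_n$ and $\mu$ agree on corresponding cells. We show that for every integer $L\ge1$,
\begin{equation}\label{eq:cells}
\sum_{A,B}\mu(A\times B)^2\le CL^2\Lambda,\qquad\text{where }\Lambda:=2^{-L}+2^LR .
\end{equation}
Taking $2^{-L}$ of order $\sqrt{s_*}$ then proves the claim. By \eqref{eq:parts} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:smooth}
\Big(\int f\otimes g\,d\mu\Big)^2\le\|f'\|_2^2\,\|g'\|_2^2\int_{\operatorname{supp}f\times\operatorname{supp}g}\Delta^2\,d\Leb .
\end{equation}

We first treat small rectangles. Let $0\le r\le L$, and consider any family of disjoint rectangles $E$ of width at most $2^{1-r}$ and height at most $2^{1-(L-r)}$. We claim that
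\begin{equation}\label{eq:small}
\sum_E\big(P(E)+\Leb(E)\big)^2\le C\Lambda .
\end{equation}
The horizontal side of each $E$ lies in one of the $O(2^r)$ intervals $K_i=[i2^{1-r},(i+2)2^{1-r}]$ that meet $[0,1]$. Put $f_i=(1-2^r\dist(\cdot,K_i))_+$, and define functions $\tilde f_j$ in the same way with $L-r$ in place of $r$. Grouping the rectangles by $(i,j)$, we bound the left side of \eqref{eq:small} by
\[
\sum_{i,j}\Big(\int f_i\otimes\tilde f_j\,d(\mu+2\Leb)\Big)^2 .
\]
There are $O(2^L)$ terms, and each integral against $\Leb$ is $O(2^{-L})$. The supports have bounded overlap, and $\|f_i'\|_2^2\|\tilde f_j'\|_2^2\le C2^L$. So \eqref{eq:smooth} gives \eqref{eq:small}.

Now, for an interval $A$ and $r\ge0$, put
\[
g_{r,A}:=\min\{1,\,2^r\dist(\cdot,\R\setminus A)\},\qquad\phi_{r,A}:=g_{r,A}-g_{r-1,A},
\]
where $g_{-1,A}:=0$. Both functions take values in $[0,1]$, vanish outside $A$, and have derivatives of squared $L^2$ norm at most $C2^r$. Moreover, $\phi_{r,A}$ and $\one_A-g_{r,A}$ vanish except within distance $2^{1-r}$ of an endpoint of $A$. We decompose
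\[
\one_{A\times B}=\sum_{r=0}^L\phi_{r,A}\otimes g_{L-r,B}+\sum_{r=0}^L\phi_{r,A}\otimes(\one_B-g_{L-r,B})+(\one_A-g_{L,A})\otimes\one_B .
\]
Fix one of these $2L+3$ terms, integrate it against $\mu$, and sum the squares over all cells $A\times B$. For a term of the first sum, \eqref{eq:smooth} bounds the result by $C2^LR$. Every other term takes values in $[0,1]$ and is supported on at most four disjoint rectangles in $A\times B$ of the shape covered by \eqref{eq:small}, with $r=L$ for the last term. Its result is thus at most $C\Lambda$. The triangle inequality in $\ell_2$ now gives \eqref{eq:cells}.
\end{proof}

\end{document}
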